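# Co-Training and the Consistency Problem: Cryptographic Hardness for Decision Lists and Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In co-training, each example has two views with the same label, and a learner tries to spread a few known labels through unlabeled pairs. Hirsh, Mishra, and Pitt [HMP04] proved that version-space prediction is tractable exactly when the consistency problem is, and suggested using it to co-train. If the distribution of pairs is $\gamma$-expanding, a small labeled seed and polynomially many unlabeled pairs do determine an accurate hypothesis. We show that finding one can be infeasible, even though consistency is easy and there is no noise. Assume that Goldreich's function, with suitable sensitive predicates, is one-way for every polynomial output length. Then for every polynomial time bound and every $\delta>0$ there is a constant $\gamma>0$ at which co-training 1-decision lists on $n$ variables to error $\varepsilon\le 0.49$ requires $n^{1-\delta}/\varepsilon$ labeled examples. Slightly more suffice with no unlabeled data at all. Assuming instead that learning with errors is hard, the same bound holds for halfspaces with $\gamma=n^{-\delta}$. Both results allow arbitrary hypothesis representations.

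## 1 Introduction

A *version space* [Mit82] consists of the concepts in a class that fit the labeled data. When they all agree on a new example, its label is certain. Hirsh, Mishra, and Pitt [HMP04] showed that this kind of prediction is computationally equivalent to the *consistency problem* of deciding whether any concept fits the data. It is therefore tractable for 1-decision lists and halfspaces, whose boundary sets are unmanageable.

Their paper ends by asking how this bears on *co-training* [BM98]. Here an example is a pair of views that are known to have the same label. Once the label of one view is certain, the other view becomes a new labeled example, which may settle further labels. Each step needs only a consistency algorithm. One might hope that tractable consistency gives tractable co-training whenever the unlabeled data carry enough information.

The known efficient algorithms restrict either the dependence between the views or the concept class. Blum and Mitchell [BM98] assume that the views are independent given the label. Under this assumption, Balcan and Blum [BB10] learn halfspaces from unlabeled pairs and one label, and they ask what can be done under weaker conditions [BB07]. Blum and Mansour [BMa17] relax independence to "weak dependence", for homogeneous halfspaces with an inverse-polynomial margin and data centered at the origin. Balcan, Blum, and Yang [BBY04] introduced the much milder condition of *expansion*, which says that the examples of one label do not fall into nearly disconnected groups. Their algorithm needs a class that can be learned from positive data alone, such as conjunctions. Decision lists and halfspaces do not have that property.

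We show that, under standard cryptographic assumptions, expansion does not suffice for either class. Fix any polynomial time bound and any $\delta>0$.

- If Goldreich's function with sensitive predicates is one-way for all polynomial output lengths (Assumption 2.3), there is a constant expansion $\gamma>0$ at which co-training 1-decision lists requires $n^{1-\delta}/\varepsilon$ random labels. The constant depends on the time bound.
- If learning with errors is hard (Assumption 2.4), the same holds for halfspaces with $\gamma=n^{-\delta}$. The halfspaces are homogeneous and have an inverse-polynomial margin, and the data are centered at the origin.

The error $\varepsilon$ may be any number bounded away from $1/2$, so even weak learning is hard. Both labels expand, the learner is given a correctly labeled seed of constant mass, and it may output any circuit. With unlimited computation, no labels beyond the seed are needed. With no unlabeled data, a consistency algorithm needs only $O((n/\varepsilon)\log(1/\varepsilon))$ labels. On these distributions, then, unlabeled data could replace all the labels, but an efficient learner gains very little from them.

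The construction is easy to describe. Let $t(z)\in\{1,\dots,r\}$ be a linear function of $z$ with secret coefficients. The statements "$t(z)>0$", "$t(z)>1$", …, "$t(z)>r$" can be written as examples for a single halfspace. The first is true, the last is false, and neighbors have the same label except at one place. We call this sequence a *ladder*, and present each agreeing pair of neighbors as a two-view example. Every example is then joined by a short path to one whose label is known, which gives expansion. But there are so many ladders that the learner seldom meets the same one twice, and a single rung says only that $t(z)\ne j$ for some $j$. We manufacture such statements from the outputs of a one-way function. The label at the middle of a ladder is a bit of the secret, so a co-training algorithm inverts the function.

It was known that finding a pair of halfspaces that fits a given two-view sample is NP-hard (see [BB10]). That result restricts the hypothesis and assumes no expansion. Representation-independent hardness results for a single halfspace, such as [DKMR22, Tie23], rely on label noise. We borrow from those papers the use of rejection sampling to open gaps along a hidden direction. We also use the encoding of index tuples from Daniely and Vardi [DV21], rerandomization by permutations as in Applebaum [App13], and modulus rounding as in [BLPRS13]. Conditions related to expansion also appear in later analyses of co-training and self-training [WZ17, WSCM21], which are concerned with statistical guarantees.

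Section 2 gives definitions. Section 3 records what unlabeled pairs provide when computation is free or the views are independent. Section 4 gives the general reduction, and Section 5 applies it to the two classes. Section 6 shows that enlarging the hypothesis class does not help.

## 2 Definitions and Notation

**Concepts.** Write $[m]=\{1,\dots,m\}$. A *concept* is a function $c:X\to\{0,1\}$, where $X$ is $\{0,1\}^n$ or $\mathbb Z^n$. A *1-decision list* is a sequence of rules (literal, bit) followed by a default bit. It outputs the bit of the first rule whose literal is true, or the default if there is none. A *halfspace* is a concept of the form $\langle\theta,x\rangle\ge\theta_0$, and it is *homogeneous* if $\theta_0=0$. The *margin* of a homogeneous halfspace at $x$ is $|\langle\theta,x\rangle|/(\|\theta\|\,\|x\|)$.

Both classes have VC dimension at most $n+1$. For both, a consistent concept can be found in polynomial time [Riv87, BEHW89].

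**Two views.** A *two-view distribution* for $c$ is a distribution $D$ on pairs $(x_1,x_2)$ with $c(x_1)=c(x_2)$. The common value is the label of the pair. Co-training usually allows a different concept in each view. Using the same one only strengthens a lower bound. Let $D_b(E)$ be the probability that a pair has label $b$ and lies in $E$.

Given sets $S_1,S_2\subseteq X$, call a pair *inside* if $x_1\in S_1$ and $x_2\in S_2$, *outside* if neither holds, and *split* otherwise.

**Definition 2.1** *Let $0<\gamma\le1$. The distribution $D$ is $\gamma$-expanding if, for both labels $b$ and all $S_1,S_2$,*
$$D_b(\text{split})\ \ge\ \gamma\min\{D_b(\text{inside}),\,D_b(\text{outside})\}.$$

This is the condition of [BBY04], imposed here on both labels.

**Learners.** A *seed of mass $\rho$* consists of two sets $A_0,A_1$, given as circuits, such that $c=b$ on $A_b$ and $D(A_b\times A_b)\ge\rho$ for each $b$.

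**Definition 2.2** *A learner with label budget $L$ is given $n$, $\gamma$, an error parameter $\varepsilon$, and a seed. It may draw unlabeled pairs from $D$. It may also draw $L/\varepsilon$ labeled pairs, and ask for the labels of $L$ of its unlabeled pairs. It outputs a circuit $h$, possibly randomized, whose error is $\Pr[h(x_1)\ne c(x_1)]$.*

Learners may be randomized and non-uniform. The running time bounds both the number of pairs drawn and the size of $h$.

**Cryptographic assumptions.** Each of our two main theorems uses one assumption. A predicate $F:\{0,1\}^k\to\{0,1\}$ is *sensitive* if $F(y)=y_1\oplus F'(y_2,\dots,y_k)$ for some $F'$. An *$F$-sample* for a secret $s\in\{0,1\}^\nu$ is a uniformly random tuple $v$ of $k$ distinct indices, together with the bit $F(s_{v_1},\dots,s_{v_k})$.

**Assumption 2.3** *For every integer $E$ there is a sensitive predicate $F$, of constant arity, with the following property. Given $\nu^E$ independent $F$-samples for a uniform secret, any polynomial-size circuit family finds a string consistent with them with probability at most $1/2$, for all large $\nu$.*

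This is the one-wayness of Goldreich's function [Gol00] with polynomial output length, as studied in [App13]. The XOR-MAJ predicates of [AL18] are the usual candidates, and they are sensitive.

For the second assumption, let $q_1<q_2$ be the two smallest primes above $16\nu$, and let $Q=q_1q_2$. An *LWE sample* for $s\in\{0,1\}^\nu$ is a pair $(a,\lambda)$, where $a$ is uniform in $\{0,\dots,Q-1\}^\nu$ and $\lambda=\langle s,a\rangle+e \bmod Q$ for an independent error $e$.

**Assumption 2.4** *There are efficiently samplable error distributions, supported on integers with $|e|\le Q/16$, with the following property. Given polynomially many LWE samples for a uniform secret, any polynomial-size circuit family recovers the secret with probability at most $1/2$, for all large $\nu$.*

This is the search form of learning with errors [Reg09], with a binary secret and a polynomial modulus. See [BLPRS13, Mic18] for its relation to the usual form and to worst-case lattice problems.

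## 3 What Unlabeled Pairs Provide

The two propositions in this section are standard sampling arguments, in the style of [BM98, BB10]. We include them to show that the obstacle found later is computational. Let $C$ be a class of VC dimension $d\ge1$ that contains the target, and suppose the seed has mass $\rho$.

Say that a pair *violates* $h$ if $h(x_1)\ne h(x_2)$, or if $x_1\in A_b$ and $h(x_1)\ne b$ for some $b$. No pair violates the target.

**Proposition 3.1** *Let $D$ be $\gamma$-expanding and put $\beta=\gamma\min\{\varepsilon,\rho\}/3$. Draw $O((d/\beta)\log(1/\beta))$ unlabeled pairs. With probability at least $0.99$, every $h\in C$ that none of them violates has error at most $\varepsilon$.*

**Proof:** The sets of violating pairs form a family of VC dimension $O(d)$. By the $\varepsilon$-net theorem [BEHW89], we may assume that every such $h$ is violated with probability at most $\beta$.

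Fix $b$ and take $S_1=S_2=\{x:h(x)\ne b\}$. Then $D_b(\text{split})\le\beta$, while $D_b(\text{outside})\ge\rho-\beta>\beta/\gamma$. Expansion forces $D_b(\text{inside})\le\beta/\gamma$. The error is therefore at most $\beta+2\beta/\gamma\le\varepsilon$. □

**Proposition 3.2** *If the views are independent given the label, then one call to an algorithm that finds a consistent concept gives error at most $\varepsilon$ with probability at least $0.99$. It uses $\mathrm{poly}(d,1/\rho,1/\varepsilon)$ unlabeled pairs and no labels beyond the seed.*

**Proof:** Whenever $x_2\in A_b$, give $x_1$ the label $b$. By independence, a hypothesis with error above $\varepsilon$ is contradicted in this way by a random pair with probability at least $\rho\varepsilon$. Apply the $\varepsilon$-net theorem. □

Thus consistency is enough under independence, and the information is still present under expansion. We now show that an efficient learner may be unable to use it.

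## 4 Ladders

We first isolate what the reduction needs from a cryptographic problem.

**Definition 4.1** *A ladder scheme with secret length $\nu$, even height $r$, and rate $\alpha\in(0,1]$ has three parts.*

1. *A distribution $U$ on a finite set $Z$, and a map $u:Z\to[\nu]$ such that $u(z)$ is uniform when $z\sim U$.*
2. *For each $s\in\{0,1\}^\nu$, a rank function $t_s:Z\to[r]$ such that $t_s(z)>r/2$ if and only if $s_{u(z)}=1$.*
3. *For each $s$, a randomized probe. On input $j\in[r]$ it returns $z\sim U$ and either passes or fails. Conditioned on $z$, it never passes if $t_s(z)=j$, and otherwise it passes with probability at least $\alpha$.*

*An encoding of $B$ copies of the scheme in a class $C$ consists of examples $x^0$, $x^1$, and $x(g,z,\ell)$ for $g\in[B]$, $z\in Z$, and $0<\ell<r$. For all secrets $s^1,\dots,s^B$, some $c\in C$ must satisfy $c(x^b)=b$ and*
$$c(x(g,z,\ell))=1\iff t_{s^g}(z)>\ell. \tag{1}$$

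The examples do not depend on the secrets. We set $x(g,z,0)=x^1$ and $x(g,z,r)=x^0$, so that (1) holds at every *level* $0\le\ell\le r$. We require polynomial-time procedures for computing the examples, for sampling $U$ conditioned on the value of $u(z)$, and for running the probe when $s$ is known.

**The distribution.** Fix $0<\tau<1/2$ and $0<\varepsilon\le1/2-\tau$. Put $\mu=2\varepsilon/(1-\tau)$, and note that $\mu\le1-\tau$ and $\mu\le4\varepsilon$. Given secrets $s^1,\dots,s^B$, the *ladder distribution* $D$ draws a pair in one of three ways.

1. With probability $\mu$, choose a uniform $g$ and $z\sim U$. Output $x(g,z,r/2)$ in both views.
2. With probability $\tau\mu/2$, choose uniform $g$ and $j$, and run the probe for $s^g$ on $j$ to obtain $z$. If it passes, output $x(g,z,j-1)$ and $x(g,z,j)$ in random order. We call this pair *rung $j$*. If it fails, proceed as in case 3.
3. Otherwise output $(x^b,x^b)$ for a uniform bit $b$.

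By (1), the ends of rung $j$ have different labels only when $t_{s^g}(z)=j$, and then the probe fails. So $D$ is a two-view distribution for $c$. Case 3 has probability at least $\tau/2$, so $\{x^0\},\{x^1\}$ is a seed of mass $\tau/4$. We always give the learner this seed.

**Lemma 4.2** *For all secrets, $D$ is $\gamma$-expanding with $\gamma=\alpha\tau/(4r)$.*

**Proof:** We divide the outcomes of cases 1 and 2, other than failed probes, into *strands* $(g,z,\sigma)$ with $\sigma\in\{0,1\}$. A strand places level $\ell$ in the first view if $\ell+\sigma$ is even, and in the second view otherwise. Each ordered rung belongs to one strand. The probability of each outcome $(g,z)$ of case 1 is shared equally between its two strands.

Put $\omega=\mu U(z)/(2B)$. The strand has total mass at most $\omega+\tau\omega/2\le2\omega$. Each of its rungs $j\ne t_{s^g}(z)$ has mass at least $\alpha\tau\omega/(2r)=2\gamma\omega$.

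Fix $b$, $S_1$, and $S_2$. If $(x^b,x^b)$ is split, then $D_b(\text{split})\ge\tau/4\ge\gamma$, and we are done. Otherwise, after complementing both sets if necessary, $(x^b,x^b)$ is outside. It is enough to show that $D_b(\text{split})\ge\gamma D_b(\text{inside})$, and all of the inside mass with label $b$ now lies on strands.

The levels of a strand that have label $b$ form an interval with $x^b$ at one end. None of the rungs within this interval is rung $t_{s^g}(z)$. Suppose the strand contributes an inside pair with label $b$. Then some level of the interval belongs to the set $S_i$ for its view, whereas the end $x^b$ does not. Hence some rung of the interval is split. This strand contributes at least $2\gamma\omega$ to the split mass and at most $2\omega$ to the inside mass. Summing over the strands proves the lemma. □

For a permutation $\pi$ of $[\nu]$, define $\pi s$ by $(\pi s)_{\pi(i)}=s_i$. Let $|s|$ denote the number of ones in $s$.

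**Theorem 4.3** *Let $B\ge1+4/\tau^3$. Suppose a learner with running time $T$ and label budget $L\le\tau^3B/72$ achieves error at most $\varepsilon$ with probability at least $\tau$ on every ladder distribution. Then there is a procedure with the following properties.*

- *It has access to probes for $\pi s$, for permutations $\pi$ of its choice, where $s$ is unknown.*
- *It makes $O(T\tau^{-6}\nu\log\nu)$ probes and runs in time polynomial in $T$, $n$, $\nu$, $B$, and $1/\tau$.*
- *It outputs $\nu+1$ strings. If $\big||s|/\nu-1/2\big|\le\tau^3/8$, then $s$ is among them with probability at least $1-1/\nu$.*

**Proof:** The procedure produces one string for each guess $w\in\{0,\dots,\nu\}$ of $|s|$. We analyze the correct guess. The string is obtained by repeating the following trial.

1. Choose a uniform permutation $\pi$ and two distinct uniform copies $g^*,g'\in[B]$. Let $s^{g^*}=\pi s$. Choose the other secrets independently and uniformly among the strings with $w$ ones.
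2. Run the learner on the resulting ladder distribution. Each pair requires at most one probe for $\pi s$, and all labels outside copy $g^*$ are known. If a label from copy $g^*$ is needed, abandon the trial and output $\hat s=0^\nu$. Otherwise let $h$ be the learner's hypothesis.
3. Draw $z'\sim U$ and let $\xi=h(x(g',z',r/2))\oplus s^{g'}_{u(z')}$. This bit records whether $h$ errs on one example whose label is known.
4. For each $i\in[\nu]$, draw $z_i$ from $U$ conditioned on $u(z_i)=\pi(i)$. Output $\hat s_i=\xi\oplus h(x(g^*,z_i,r/2))$.

*The output is correlated with $s$.* Consider an ideal trial, in which every requested label is supplied. The $B$ secrets are independent and identically distributed. Hence the secrets and the entire run of the learner are independent of $(g^*,g')$. Define the advantage of $h$ on copy $g$ by
$$a_g=1-2\Pr_{z\sim U}\big[h(x(g,z,r/2))\ne s^g_{u(z)}\big],$$
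and let $\bar a$ be the average of the $a_g$.

The label of $x(g,z,r/2)$ is $s^g_{u(z)}$, so case 1 of the distribution contributes $\mu(1-\bar a)/2$ to the error of $h$. If the error is at most $\varepsilon$, then $\bar a\ge\tau$. It follows that $\mathbb E[\bar a^2]\ge\tau^3$. For a uniform index $i$,
$$\mathbb E\big[(-1)^{\hat s_i\oplus s_i}\big]=\mathbb E[a_{g^*}a_{g'}]
=\mathbb E\left[\frac{B^2\bar a^2-\sum_g a_g^2}{B(B-1)}\right]
\ge\tau^3-\frac1{B-1}\ge\frac{3\tau^3}4 .$$

The expected number of copies from which the ideal trial supplies a label is at most $(L/\varepsilon)\cdot2\mu+L\le9L$. Copy $g^*$ is among them with probability at most $9L/B\le\tau^3/8$. In all other cases the real and ideal trials coincide. The real trial therefore satisfies
$$\mathbb E\big[(-1)^{\hat s_i\oplus s_i}\big]\ge\tau^3/2. \tag{2}$$

*Repetition recovers $s$.* Given $s^{g^*}$ and the run of the learner, $\pi(i)$ is uniform among the positions at which $s^{g^*}$ has the value $s_i$. Thus $\Pr[\hat s_i=1]$ depends only on $s_i$. Call it $p_1$ or $p_0$ accordingly, and put $f=|s|/\nu$. The left side of (2) equals
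$$(p_1-p_0)-(2f-1)(1-p_1-p_0).$$
Since $|2f-1|\le\tau^3/4$, we obtain $p_1-p_0\ge\tau^3/4$.

By Hoeffding's inequality, $O(\tau^{-6}\log\nu)$ independent trials estimate all the probabilities $\Pr[\hat s_i=1]$ to within $\tau^3/10$, except with probability $1/\nu$. The $w$ largest estimates then mark exactly the ones of $s$. □

The procedure can be implemented by a circuit, since its random choices, whatever their biases, can be fixed by averaging over the cryptographic instance.

## 5 Intractable Classes

It remains to construct ladder schemes whose probes can be simulated without the secret. The probe must exclude the true rank with certainty, so that the two views always agree. It must also allow every other rank for every $z$, so that no piece of a ladder is cut off from both ends.

**1-Decision Lists.** Here the rank is a tuple of secret bits, read as a binary number.

**Theorem 5.1** *Suppose Assumption 2.3 holds. For all constants $K>0$, $0<\delta<1$, and $0<\tau<1/2$, there is a constant $\gamma>0$ with the following property. Let $0<\varepsilon(n)\le1/2-\tau$, and consider any learner with running time $n^K$ and label budget $n^{1-\delta}$. For all large $n$, there are a 1-decision list on $n$ variables, a $\gamma$-expanding two-view distribution for it, and a seed of mass $\tau/4$, on which the learner achieves error at most $\varepsilon$ with probability less than $\tau$.*

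**Proof:** Put $E=\lceil2K/\delta\rceil+3$. Let $F$ be the predicate that Assumption 2.3 provides for $E$, and let $k$ be its arity. Put $\nu=\lceil n^{\delta/2}\rceil$.

*The scheme.* Let $U$ be uniform on the tuples of $k$ distinct elements of $[\nu]$, and let $u(z)=z_1$. Identify $k$-bit strings with the integers $0,\dots,2^k-1$, with the first bit most significant. Define
$$y(z)=(s_{z_1},\dots,s_{z_k}),\qquad t_s(z)=y(z)+1,\qquad r=2^k .$$
Then $t_s(z)>r/2$ exactly when $s_{z_1}=1$.

We use $2k$ tests. For $i\in[k]$, let $\varphi_i(y)$ be the value of $F$ on $y$ with its first and $i$th bits exchanged, and let $\psi_i(y)=\varphi_i(y)\oplus y_i$. On input $j$, the probe draws $z\sim U$ and a uniform test. It passes if the test takes different values on $y(z)$ and on $j-1$.

If $y(z)=j-1$, the probe fails. Otherwise the two strings differ in some bit $i$. Since $\varphi_i(y)\oplus\psi_i(y)=y_i$, one of these two tests separates them. The rate is therefore $\alpha=1/(2k)$.

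*The encoding.* Let $B=\lfloor(n-1)/(2k\nu)\rfloor$. Use a variable $X_0$ and variables $X_{g,i,p,b}$ for $g\in[B]$, $i\in[k]$, $p\in[\nu]$, and $b\in\{0,1\}$. Any remaining variables are always 0.

Let $x^1$ be the zero vector, and let $x^0$ turn on only $X_0$. If $\ell$ has bits $\ell_1,\dots,\ell_k$, let $x(g,z,\ell)$ turn on the $k$ variables $X_{g,i,z_i,\ell_i}$.

The decision list begins with the rule $(X_0,0)$. Then, for $i=1,\dots,k$ in order, it has the rules
$$\big(X_{g,\,i,\,p,\,1-s^g_p},\ s^g_p\big)\qquad\text{for all } g,p.$$
Its default is 1. On $x(g,z,\ell)$, the list finds the first bit at which $y(z)$ and $\ell$ differ, and outputs that bit of $y(z)$. If there is none, it outputs 1. So it outputs 1 exactly when $y(z)\ge\ell$, which is (1).

By Lemma 4.2, the ladder distributions are $\gamma$-expanding for the constant $\gamma=\tau/(k2^{k+3})$.

*Simulating probes.* Suppose we have $F$-samples for a secret $(s_0,s)$ of length $\nu+1$, and that we know $s_0$. A probe needs a uniform $z$ together with the value of the chosen test on $y(z)$.

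- For $\varphi_i$, read samples until the tuple $v$ avoids the index 0. Exchange its first and $i$th entries to get $z$. The sample's bit is $\varphi_i(y(z))$.
- For $\psi_i$, read samples until $v_1=0$. Adding $s_0$ to the sample's bit gives $F'(s_{v_2},\dots,s_{v_k})$. Replace $v_1$ by a uniform element of $[\nu]\setminus\{v_2,\dots,v_k\}$, and exchange the first and $i$th entries to get $z$. The computed bit is $\psi_i(y(z))$.

In both cases $z\sim U$, and the expected number of samples read is at most $\nu+1$. Applying $\pi$ to the entries of $z$ gives a probe for $\pi s$.

*Conclusion.* Suppose that, for infinitely many $n$, the learner succeeds with probability at least $\tau$ on every ladder distribution. Since $B=\Omega(n^{1-\delta/2})$, Theorem 4.3 applies once $n$ is large. Run its procedure for both values of $s_0$.

Since $n^K\le\nu^{E-3}$, the expected number of samples used is $O(\nu^{E-1}\log\nu)$. By Markov's inequality, $(\nu+1)^E$ samples suffice with probability $1-o(1)$. A uniform $s$ satisfies the balance condition of Theorem 4.3 with probability $1-o(1)$. So, with probability $1-o(1)$, one of the candidates is the secret, and we can output a candidate that is consistent with all the samples. The resulting circuit has size polynomial in $\nu$, contrary to Assumption 2.3. □

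The theorem applies to every class that contains the 1-decision lists, and in particular to halfspaces. On the examples used, weights bounded by a constant suffice. Give $X_0$ the weight $-1$. Give the variable of each rule in group $i$ the weight $\pm2^{k-i}$, positive when the rule outputs 1. All other weights and the threshold are 0.

**Halfspaces.** With lattice samples, one prime modulus would break each ladder periodically, leaving pieces attached to neither end. We use two primes, chosen so that their breaks coincide only at the true rank.

**Theorem 5.2** *Suppose Assumption 2.4 holds. Fix $0<\delta<1$ and $0<\tau<1/2$, and let $0<\varepsilon(n)\le1/2-\tau$. Consider any learner with running time polynomial in $n$ and label budget $n^{1-\delta}$. For all large $n$, there are a homogeneous halfspace on $\mathbb Z^n$, an $n^{-\delta}$-expanding two-view distribution for it, and a seed of mass $\tau/4$, on which the learner achieves error at most $\varepsilon$ with probability less than $\tau$. Moreover, the weights lie in $\{0,1\}$, the margin is at least $n^{-1/2-\delta}$ on every example, and each view has mean zero.*

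**Proof:** Put $\nu=\lceil n^{\delta/3}\rceil$, $R=\nu(q_1+q_2)$, and $r=2R$. Then $r<Q$. By Bertrand's postulate $q_2<64\nu$, so $r=O(\nu^2)$.

*The scheme.* An element of $Z$ is a pair $z=(u,v)$. Under $U$, the index $u\in[\nu]$ is uniform, and $v\in\mathbb Z^\nu$ is independent of it. Each coordinate of $v$ is independently the sum of a uniform element of $\{0,\dots,q_1-1\}$ and an independent uniform element of $\{0,\dots,q_2-1\}$. Thus $v$ is exactly uniform modulo either prime.

Let $\tilde z$ be $v$ with $R$ added to coordinate $u$, and define $t_s(z)=1+\langle s,\tilde z\rangle$. Since $0\le\langle s,v\rangle<R$, the rank lies in $[r]$, and it exceeds $r/2$ exactly when $s_u=1$.

On input $j$, the probe takes one LWE sample $(a,\lambda)$ and proceeds as follows.

1. Choose uniform $q\in\{q_1,q_2\}$, $\kappa\in\{1,\dots,q-1\}$, and $u\in[\nu]$.
2. Put $a'=\lfloor qa/Q\rfloor$, rounding each coordinate down. Draw $v$ from its distribution conditioned on $\kappa\tilde z\equiv a'\pmod q$. To do this, draw the summands belonging to the other prime and solve for those belonging to $q$.
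3. Pass if $\lambda/Q-\kappa(j-1)/q$ is at distance more than $1/4$ from the nearest integer.

Since $q$ divides $Q$, the vector $a'$ is uniform modulo $q$. Hence $z$ has distribution $U$ and is independent of $(q,\kappa)$.

Each coordinate of $a/Q-a'/q$ lies in $[0,1/q)$. Also $\nu/q\le1/16$ and $|e|/Q\le1/16$. Therefore
$$\frac\lambda Q-\frac{\kappa(j-1)}q\ \equiv\ \frac{\kappa\,(t_s(z)-j)}q+\zeta \pmod 1,\qquad |\zeta|\le\frac18 .$$

If $t_s(z)=j$, the probe fails. Otherwise $0<|t_s(z)-j|<Q$, so at least one of the primes does not divide the difference. Conditioned on $z$, such a prime is chosen with probability at least $1/2$, and then $\kappa(t_s(z)-j)$ is a uniform nonzero residue. This residue lies strictly between $3q/8$ and $5q/8$ with probability at least $(q/4-1)/(q-1)\ge1/5$. In that case the probe passes, whatever the value of $\zeta$. The rate is therefore $\alpha=1/10$.

The probe uses $s$ only through the sample. Permuting the coordinates of $a$ gives a probe for $\pi s$.

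*The encoding.* Let $B=\lfloor(n-1)/(\nu+1)\rfloor$. Use one special coordinate and $B$ blocks of $\nu+1$ coordinates. Let $x^1$ be the unit vector on the special coordinate, and let $x^0=-x^1$. Let $x(g,z,\ell)$ equal $(2\tilde z,\,1-2\ell)$ on block $g$ and zero elsewhere.

Let $\theta$ be 1 on the special coordinate, $(s^g,1)$ on block $g$, and zero elsewhere. Then
$$\langle\theta,x(g,z,\ell)\rangle=2(t_{s^g}(z)-\ell)-1,$$
which gives (1). This integer is odd, $\|\theta\|\le\sqrt n$, and every example has norm $O(\nu^2)$. So the margin is at least $n^{-1/2-\delta}$ for large $n$. By Lemma 4.2, the expansion is $\tau/(40r)\ge n^{-\delta}$ for large $n$.

*Centering.* Obtain $D'$ from the ladder distribution $D$ by multiplying both views by one uniform sign. Then $D'$ is a two-view distribution for the same halfspace, with mean zero and the same seed. Each strand becomes two strands of half the mass. Because $-x^b=x^{1-b}$, the levels with label $b$ on a negated strand again form an interval ending at $x^b$. The proof of Lemma 4.2 therefore gives the same expansion for $D'$.

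A learner for $D'$ yields one for $D$. Supply the random signs and adjust the labels accordingly. Then predict $h(x)$ or $1-h(-x)$ with equal probability. The error and the label budget are unchanged.

*Conclusion.* Suppose that, for infinitely many $n$, the learner succeeds with probability at least $\tau$ on every such $D'$. Since $B=\Omega(n^{1-\delta/3})$, Theorem 4.3 gives a polynomial-size circuit that lists $s$ with probability $1-o(1)$.

Test each candidate $s'$ on $\nu$ fresh samples, rejecting it if $\lambda-\langle s',a\rangle$ is ever farther than $Q/16$ from a multiple of $Q$. The true secret survives. For any other binary $s'$, this difference is uniform modulo $Q$, so $s'$ survives with probability at most $4^{-\nu}$. This contradicts Assumption 2.4. □

## 6 Beyond Consistency

**Richer hypothesis classes.** When consistency is hard, the usual remedy is to pass to a larger class, as from $k$-term DNF to $k$-CNF [PV88]. Proposition 3.1 suggests trying this for the *two-view consistency problem*. Its input is a set of labeled examples and a set of pairs. The task is to output, as a circuit, a concept that fits the labels and is constant on each pair, whenever one exists. Here the remedy is unavailable.

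**Corollary 6.1** *Under Assumption 2.3, no class of polynomial VC dimension that contains the 1-decision lists has a polynomial-time algorithm for the two-view consistency problem.*

**Proof:** Take $\varepsilon=\tau=1/4$ and $\delta=1/2$. By Proposition 3.1, such an algorithm gives a learner with label budget 0 and running time polynomial in $n/\gamma$. There is then one exponent $K$ such that, for every constant $\gamma$, the running time is at most $n^K$ for large $n$. This contradicts Theorem 5.1. □

**Dependence on the expansion.** For fixed $\tau$, the scheme of Theorem 5.2 has $\gamma=\Theta(\nu^{-2})$. Against a learner with label budget 0, a constant number of copies is enough. Such a learner, running in time $T$ with $n$ at least a large constant times $\nu$, therefore yields a circuit of size $\mathrm{poly}(n,T)$ for LWE in dimension $\nu$. If Assumption 2.4 holds against circuits of size $2^{\nu^{\Omega(1)}}$, with as many samples, then $nT\ge2^{(1/\gamma)^{\Omega(1)}}$. By comparison, the number of rounds in [BBY04] is polynomial in $1/\gamma$.

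## 7 Final Remarks

For decision lists and halfspaces, version-space prediction is tractable, and expansion guarantees that a seed and unlabeled pairs determine an accurate hypothesis. Under Assumption 2.3 for both classes, or Assumption 2.4 for halfspaces, these facts cannot be combined into a learner that runs in time polynomial in $n$, $1/\varepsilon$, and $1/\gamma$ and uses only $n^{1-\delta}/\varepsilon$ labels. This covers co-training by version-space prediction, as suggested in [HMP04], and every other efficient method.

Two questions remain open. In Theorem 5.1 the constant $\gamma$ shrinks as the exponent of the running time grows, so we have not ruled out an algorithm with running time $(n/\varepsilon)^{f(\gamma)}$. Also, the two ends of a rung share the same $z$. Expansion permits this, but it makes the views very strongly dependent. It would be useful to know the weakest restriction on their dependence that restores efficient co-training.
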